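# Fairness Without Loss of Accuracy: A Conservation Law for Firms That Choose How Much to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness constraint makes a classifier less accurate when its data are fixed. Fu, Aseri, Singh and Srinivasan (2022) showed that the damage can be greater when a firm chooses how much to learn: equal opportunity can reduce learning and hurt every group. We determine what happens when learning consists of buying independent observations. We allow any number of groups and data sources, arbitrary signal distributions subject to mild conditions, and a class of rules that includes equal opportunity, equalized odds and predictive parity. As data become cheap, the ratio of the regulated firm's error cost to the unregulated firm's tends to one. For almost every technology, the regulated firm's errors are a Kullback–Leibler projection of the unregulated firm's errors onto the rule, and the divergence gives its additional spending on data. One audit therefore predicts the effect of every such rule, with no knowledge of the technology. For Gaussian signals we also prove a guarantee under every differentiable convex learning cost. If the regulated firm accepts at least half of the good candidates, equal opportunity has helped the protected group. The constant one half is sharp.

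*Key words:* algorithmic fairness, demand for information, equal opportunity, economics of AI

## 1. Introduction

A lender that must satisfy a fairness rule can change its cutoffs. It can also change how much it learns about applicants. A legislator needs to know the outcome after both responses.

The literature offers two opposing predictions. Hardt et al. (2016), who introduced equal opportunity, argued that it gives the firm a reason to build a better predictor. Fu et al. (2022) made learning a costly choice and found the reverse. In their model the rule lowers learning, and in a risky market it reduces the acceptance of good candidates in both groups. That model has two groups, one kind of learning, and uniformly distributed scores. It leaves open which prediction holds more generally, and how a regulator who cannot observe the firm's technology could tell.

We address both questions in the standard statistical model of learning, in which more effort buys more independent observations. When data are cheap, the answer is the same for all signal distributions. It can be computed from error rates that an audit already measures.

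### 1.1. Fixed Data versus Chosen Data

Consider a bank whose two groups contain equally many good applicants. An audit finds that it rejects 9% of the good protected applicants and 1% of the good regular applicants. These rejections cost the bank \$1 million, and loans to bad applicants cost it another \$1 million.

Now impose equal opportunity. Our limiting formulas, applied to these figures as an illustration, give the following predictions. If the bank's data are frozen, its error cost rises by at least 20%. If it can buy more data, both rejection rates become 5%, each group's rate of bad loans stays where it was, and the error cost remains \$2 million. The bank's additional spending on data is

$$0.9\log(9/5)+0.1\log(1/5)\approx 0.37 \text{ million dollars}.$$

This calculation uses no information about the bank's data sources, their prices, or how informative they are about either group.

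### 1.2. Main Results Synopsis

Our first result is a conservation law: **when data are cheap, fairness rules leave the total cost of errors unchanged** (Theorem 1). All errors are small in this regime, so the content of the result is that the *ratio* of error costs tends to one. With data held fixed, the same ratio can be arbitrarily large.

The second result identifies who bears the errors and what compliance costs: **the regulated errors are the Kullback–Leibler projection of the unregulated errors onto the rule** (Theorem 2). The firm spends more on learning, by an amount equal to the divergence times its error cost. Under equal opportunity, every group receives the pooled false rejection rate that prevailed before regulation.

The third result does not require cheap data: **with Gaussian signals, equal opportunity can hurt the protected group only if the regulated firm rejects most good candidates** (Theorem 3). Harm to all groups is possible arbitrarily close to this boundary.

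### 1.3. Contributions

To our knowledge, Theorems 1 and 2 are the first results to determine the equilibrium effects of fairness rules without a parametric model of the signals. They show that the accuracy cost of fairness can be converted entirely into spending on data, and that a profit-maximizing firm chooses to do so. The earlier large-deviation analysis of Dutta et al. (2020) compares error exponents for given data. Exponents cannot distinguish an error rate from ten times that rate, and the effects we identify are of exactly this size.

Our results also locate the two predictions above. The prediction of Hardt et al. holds when data are cheap. In the Gaussian model, the harm found by Fu et al. occurs only when the regulated firm accepts fewer than half of the good candidates. Our model does not nest theirs, and our results do not contradict their theorems.

Section 2 sets out the model, and Section 3 describes the errors that a given amount of data makes possible. Section 4 compares the rules. Section 5 treats general learning costs, and Section 6 considers other regulations. Section 7 concludes and discusses related work. Proofs are in the appendices.

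## 2. Model

A firm accepts or rejects candidates from groups $g=1,\dots,m$. It gains $\alpha>0$ from accepting a good candidate and loses $\beta>0$ from accepting a bad one. Group $g$ has size $n_g>0$, and a fraction $\pi_g\in(0,1)$ of it is good. Put $\alpha_g=\alpha n_g\pi_g$ and $\beta_g=\beta n_g(1-\pi_g)$.

Let $x_g$ be the fraction of good candidates in group $g$ who are rejected, and $y_g$ the fraction of bad candidates who are accepted. Following Fu et al., we call $1-x_g$ the *coverage rate*. Collect the $2m$ error rates in a vector $z$ and the corresponding weights $\alpha_g,\beta_g$ in a vector $a$. Revenue is $\sum_g\alpha_g-L(z)$, where the *error cost* is

$$L(z)=a\cdot z=\sum_g(\alpha_gx_g+\beta_gy_g).$$

**Learning.** There are finitely many data sources $j$. The firm chooses efforts $s_j\ge0$ and pays $k\,c\cdot s$. Here $c_j>0$ is the relative price of source $j$, and $k>0$ is the price level. For a candidate in group $g$, source $j$ is observed for time $\gamma_gs_j$, where $\gamma_g>0$ is the group's learning efficiency. Observing a source for time $t$ yields one of the following:

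- **Records:** a Poisson number, with mean $t$, of independent records. They have law $P_{gj}$ for a good candidate and $Q_{gj}$ for a bad one. These are any two mutually absolutely continuous laws.
- **A Gaussian signal:** a standard Brownian motion up to time $t$, with drift $\delta_{gj}$ for a good candidate and no drift for a bad one.

Sources are independent given the candidate's group and type. A source may be uninformative about some groups, so the model includes both shared and targeted data. Every group has at least one informative source. For informative records we make the usual non-lattice assumption: $\log(dP_{gj}/dQ_{gj})$ is not confined to the integer multiples of a single number.

An error vector is *attainable at $s$* if some randomized, group-dependent decision rule produces it from these data.

**Fairness rules.** A rule is a closed set $F\subseteq[0,1]^{2m}$ of permitted error vectors. We call it *error-based* if it has a tangent cone at perfect prediction, in the following sense. There is a nonempty closed cone $K\subseteq[0,\infty)^{2m}$ such that:

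- **(F1)** If $z_n\in F$, $r_n\to0^+$ and $z_n/r_n\to z$, then $z\in K$.
- **(F2)** The strictly positive vectors of $K$ are dense in $K$. For each such vector $z$ and each sequence $r_n\to0^+$, there are $z_n\in F$ with $z_n/r_n\to z$.

Any system of homogeneous linear equations and weak inequalities with a strictly positive solution defines an error-based rule. This includes:

- **Equal Opportunity (EO):** all $x_g$ are equal.
- **Equalized Odds:** all $x_g$ are equal, and all $y_g$ are equal.
- Equal false acceptance rates, equal accuracy, and relaxations that bound the ratios of error rates.

**Predictive Parity** requires the same proportion of good candidates among those accepted in each group, that is, $\beta_gy_g\,\alpha_h(1-x_h)=\beta_hy_h\,\alpha_g(1-x_g)$ for all $g,h$. It is also error-based, with $K=\{z:\beta_gy_g/\alpha_g\text{ is the same for all }g\}$. For (F2), use the pairs $(r_nx_g,\ r_ny_g(1-r_nx_g))$.

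Our benchmark, **Equal Treatment (ET)**, applies a single threshold to each candidate's posterior probability of being good. The threshold $\beta/(\alpha+\beta)$ minimizes $L$, so ET is the case $F=[0,1]^{2m}$. Fu et al. instead impose a common threshold on an uncalibrated score. Section 6.2 considers such alternatives.

We also allow a fine $f(z)\ge0$ that is continuous and positively homogeneous of degree one on $[0,\infty)^{2m}$. Unless stated otherwise, $f=0$. The firm solves

$$\min\{L(z)+f(z)+k\,c\cdot s:\ s\ge0,\ z\in F,\ z\text{ attainable at }s\}.\tag{1}$$

A solution exists (Appendix A). We write $(s^F,z^F)$ for any solution, suppressing its dependence on $k$. Our results hold for every selection of solutions.

## 3. Analysis

For complex $\zeta$ with $0\le\operatorname{Re}\zeta\le1$, define

$$\psi_{gj}(\zeta)=1-\int\Big(\frac{dP_{gj}}{dQ_{gj}}\Big)^{\zeta}dQ_{gj}\quad\text{or}\quad\psi_{gj}(\zeta)=\tfrac12\delta_{gj}^2\zeta(1-\zeta),$$

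according to the kind of source. Put $\Psi_g(\zeta,s)=\gamma_g\sum_js_j\psi_{gj}(\zeta)$. If $\Lambda$ is the log-likelihood ratio, good to bad, of all the data on a candidate, then $\mathbb E_{\rm bad}\,e^{\zeta\Lambda}=e^{-\Psi_g(\zeta,s)}$. The information of Chernoff (1952) is

$$I_g(s)=\max_{0\le\lambda\le1}\Psi_g(\lambda,s).$$

It is continuous, nondecreasing and homogeneous of degree one.

For an informative source, $\psi_{gj}$ vanishes at $0$ and $1$ and has negative second derivative between them. Hence, wherever $I_g(s)>0$, the maximizer $\lambda=\lambda_g(s)\in(0,1)$ is unique, continuous and homogeneous of degree zero. There we set

$$\sigma_g^2(s)=-\partial_\lambda^2\Psi_g(\lambda,s),\qquad \varepsilon_g(s)=\frac{e^{-I_g(s)}}{\lambda^{1-\lambda}(1-\lambda)^{\lambda}\,\sigma_g(s)\sqrt{2\pi}}.\tag{2}$$

With plentiful data, the frontier of attainable errors is the Cobb–Douglas curve $x^\lambda y^{1-\lambda}=\varepsilon_g(s)$. This is a form of the sharp large-deviation estimate of Bahadur and Rao (1960). We prove the version we need, in which the mix of sources may vary.

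**Lemma 1** *Let $T_n\to\infty$ and $s_n/T_n\to\bar s$, with $I_g(\bar s)>0$ and $\lambda=\lambda_g(\bar s)$. Let $r_n\to0^+$ and $(x_n,y_n)/r_n\to(x,y)\in[0,\infty)^2$.*

*(a) If $(x_n,y_n)$ is attainable for group $g$ at $s_n$, then $\limsup\varepsilon_g(s_n)/r_n\le x^\lambda y^{1-\lambda}$.*

*(b) If $\limsup\varepsilon_g(s_n)/r_n<x^\lambda y^{1-\lambda}$, then $(x_n,y_n)$ is attainable at $s_n$ for large $n$.*

*(c) Fix $A,B>0$. Any attainable pairs minimizing $Ax_g+By_g$ at $s_n$, divided by $\varepsilon_g(s_n)$, converge to a point $(x^\circ,y^\circ)$ with $(x^\circ)^\lambda(y^\circ)^{1-\lambda}=1$.*

The cheapest way to obtain information levels $e=(e_1,\dots,e_m)$ costs

$$V(e)=\min\{c\cdot s:\ s\ge0,\ I_g(s)\ge e_g\text{ for all }g\}.\tag{3}$$

Write $\mathbf 1$ for a vector of ones, $V=V(\mathbf 1)>0$, and $T=\log(1/k)$.

**Lemma 2** *For every error-based rule and every fine, as $k\to0$ we have $z^F\to0$, and $s^F/T$ is bounded. Every limit point of $s^F/T$ solves (3) for $e=\mathbf 1$.*

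We call the technology *nondegenerate* if (3) has a unique solution at $e=\mathbf 1$ and $V(\cdot)$ is differentiable there. With one source, this just means that one group has strictly less Chernoff information than the others.

**Lemma 3** *For any fixed signal distributions, the technology is nondegenerate for Lebesgue-almost every vector $(c,\gamma)$.*

## 4. Comparisons

### 4.1. Accuracy

**Theorem 1** *Every error-based rule leads to the same error cost as equal treatment when data are cheap. That is,*

$$\lim_{k\to0}\frac{L(z^F)}{k}=V,\qquad\text{and hence}\qquad\lim_{k\to0}\frac{L(z^F)}{L(z^{ET})}=1.$$

*With a fine, $\big(L(z^F)+f(z^F)\big)/k\to V$. Nondegeneracy is not required.*

To see why, suppose the firm reduces all its error rates by one percent of their values. It remains compliant, because near perfect prediction the rule restricts only the proportions among errors. The necessary data cost about $kV/100$, whatever those proportions are. The saving is $L/100$. The firm stops learning when these are equal, so $L\approx kV$ under every rule.

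### 4.2. Learning and Profit

Let $q(z)=(a_iz_i/L(z))_{i\le 2m}$ be the vector of shares of the error cost. Let $\mathcal Q_F=\{q(z):z\in K,\ z\ne0\}$ be the share vectors that the rule allows. Write $\mathrm{KL}(q'\|q)=\sum_iq'_i\log(q'_i/q_i)$, omitting terms with $q_i'=0$.

**Theorem 2** *Suppose the technology is nondegenerate. As $k\to0$, $z^{ET}/k$ converges to a vector $z^0$. Put $q^0=q(z^0)$, and for an error-based rule $F$ let*

$$\Delta_F=\min_{q\in\mathcal Q_F}\mathrm{KL}(q^0\|q).\tag{4}$$

*(i) Every limit point of $q(z^F)$ attains the minimum in (4).*

*(ii) The additional spending on data satisfies*

$$\frac{k\,c\cdot s^F-k\,c\cdot s^{ET}}{L(z^{ET})}\longrightarrow\Delta_F.$$

*The loss of profit, divided by $L(z^{ET})$, has the same limit.*

Theorem 1 fixes the total error cost, and part (i) divides it among groups and kinds of error. The signal distributions, learning efficiencies and prices enter only through the unregulated error rates. By part (ii), every rule that the unregulated firm violates in the limit, meaning $z^0\notin K$, strictly raises spending on learning for small $k$.

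The same divergence bounds the trade-off that would appear if the firm could not learn more.

**Proposition 1** *Under the assumptions of Theorem 2, any $z\in F$ attainable at $s^{ET}$ satisfies $L(z)\ge(e^{\Delta_F}-o(1))\,L(z^{ET})$.*

A study that holds the data fixed therefore finds an error ratio of at least $e^{\Delta_F}$, while the equilibrium ratio is one.

### 4.3. Impact on the Groups

Let $\bar x=\sum_g\alpha_gx_g^0/\sum_g\alpha_g$ and $\bar y=\sum_g\beta_gy_g^0/\sum_g\beta_g$. These are the pooled error rates under ET, in units of $k$.

**Corollary 1** *For a nondegenerate technology, $z^F/k$ converges to the following limits.*

| Rule | False rejections in group $g$ | False acceptances in group $g$ |
|---|---|---|
| Equal treatment | $x_g^0$ | $y_g^0$ |
| Equal opportunity | $\bar x$ | $y_g^0$ |
| Equalized odds | $\bar x$ | $\bar y$ |
| Predictive parity | $x_g^0$ | $\dfrac{\alpha_g}{\beta_g}\cdot\dfrac{\sum_h\beta_hy_h^0}{\sum_h\alpha_h}$ |

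*Moreover, $c\cdot(s^{EO}-s^{ET})\to\sum_g\alpha_gx_g^0\log(x_g^0/\bar x)$.*

Equal opportunity thus helps every group whose false rejection rate exceeded the pooled rate, at the expense of the groups below it. Its cost to the firm is the initial cost of false rejections times the Theil (1967) index of the initial false rejection rates. Predictive parity leaves every false rejection rate unchanged to first order.

The case closest to Fu et al. has one source, a protected group $p$ and a regular group $r$, common signal distributions, and $\gamma_p<\gamma_r$. Here $x_r^0=y_r^0=0$, and with $\lambda=\lambda_p(1)$,

$$\frac{x_p^{EO}}{x_p^{ET}}\to\frac{\alpha_p}{\alpha_p+\alpha_r},\qquad\frac{y_p^{EO}}{y_p^{ET}}\to1,\qquad\Delta_{EO}=\lambda\log\frac{\alpha_p+\alpha_r}{\alpha_p}.\tag{5}$$

If the protected group contains a tenth of the good candidates, its false rejection rate falls by 90% in the limit. This holds however risky the market is. Equation (5) also shows that the fixed-data ratio in Proposition 1 can be arbitrarily large.

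## 5. General Learning Costs

The preceding results concern small error rates. We now give an exact result that requires no limit.

There is one Gaussian source, normalized so that $\delta_g=1$. At effort $s$, the data reduce to a score with law $N(d_g,1)$ for good candidates and $N(0,1)$ for bad ones, where $d_g=\sqrt{\gamma_gs}$. The learning cost $\tau(s)$ is any nondecreasing, convex, differentiable function.

We order the groups as Fu et al. do. The protected group $p$ is the hardest to learn about and the riskiest:

$$\gamma_p\le\gamma_g,\qquad\beta_p/\alpha_p\ge\beta_g/\alpha_g\ge1\qquad\text{for all }g.\tag{6}$$

We also assume that $\beta_p>\alpha_p$ and that $\gamma_p<\gamma_g$ for some $g$. The number and sizes of the groups are arbitrary.

**Theorem 3** *(i) Suppose that an optimal choice under equal opportunity has coverage at least $1/2$. Then this coverage strictly exceeds the protected group's coverage at every optimal choice under equal treatment.*

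*(ii) For every $t\in(0,1/2)$ there are two-group markets satisfying the assumptions in which coverage under equal opportunity is arbitrarily close to $t$, and both groups have strictly higher coverage under equal treatment.*

Part (i) lets a regulator establish a counterfactual from one observed number. If coverage under the rule is at least one half, repealing the rule would lower protected coverage, whatever the firm's learning cost is within this class.

The boundary comes from the shape of the score distribution. Learning is valuable when many candidates lie near the cutoff. Above one half, the unregulated firm's cutoffs for the other groups lie further into the tail than the protected group's cutoff. Those groups then supply too little incentive to learn to make up for the loss of the rule. Below one half, their cutoffs can lie nearer the peak, and equalizing coverage can remove a strong incentive to learn.

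## 6. Robustness Checks and Extensions

### 6.1. Fines

Equal opportunity moves errors onto the better-served groups. By Theorem 1, a fine behaves differently: in the limit, each dollar collected lowers the error cost by a dollar. A fine on the worst false rejection rate directs this reduction to the worst-served groups.

**Proposition 2** *Suppose the technology is nondegenerate, $F=[0,1]^{2m}$, and $f(z)=\omega\max_gx_g$ with $\omega>0$. Then $x_g/k\to\min\{x_g^0,t\}$ and $y_g/k\to y_g^0$, where $t>0$ is the unique solution of*

$$\omega t=\sum_g\alpha_g(x_g^0-t)_+.$$

A regulator can therefore use an audit to choose a fine that lowers the worst rejection rate by any desired proportion. No other error rate rises to first order.

### 6.2. Other Forms of Equal Treatment

Equal treatment might instead require a common cutoff on an uncalibrated score, or forbid all use of group membership. No such restriction is more accurate than an error-based rule on average over small prices.

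**Proposition 3** *Impose any restriction on $(s,z)$ that does not depend on the price level, and suppose the firm has an optimal choice $(s_\kappa,z_\kappa)$ at each price level $\kappa$. Then*

$$\liminf_{k\to0}\frac1{\log(1/k)}\int_k^1\frac{L(z_\kappa)}{\kappa}\,\frac{d\kappa}{\kappa}\ge V.$$

### 6.3. Demographic Parity

Demographic parity (DP) requires equal acceptance rates. When base rates differ it forbids perfect prediction, so it is not error-based. Its effect on learning can have the opposite sign to that of equal opportunity.

**Proposition 4** *Suppose there is one source and there are two groups, with $I_p(1)<I_r(1)$, $\pi_p<\pi_r$ and $n_p\beta\le n_r\alpha$. Then demographic parity reduces learning by at least a constant factor, i.e., $\limsup_{k\to0}s^{DP}/s^{ET}<1$.*

## 7. Conclusion

When independent observations are cheap, an error-based fairness rule changes who bears the errors and how much the firm spends on data. It leaves the total error cost unchanged, and both effects can be computed from an audit. With Gaussian signals and a general convex cost, equal opportunity helps the protected group whenever regulated coverage is at least one half.

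The question studied here is that of Fu et al. (2022). The trade-off with given information is analyzed by Corbett-Davies et al. (2017) and Menon and Williamson (2018). Chen et al. (2018) advocate data collection as a remedy. Dutta et al. (2020) use Chernoff information to describe the trade-off and to show when additional features ease it. They also find that equal opportunity can preserve the less separable group's error exponent. These four papers do not solve for a firm's purchase of data.

Elzayn and Fish (2020) study investment in data under competition and error regulation, and Luan et al. (2026) study an equal-accuracy mandate for medical algorithms. Closest in message is Chaintreau et al. (2025). With power-law learning curves, they find that requiring balanced training data can close a small market, while its cost as a fraction of utility vanishes in a large one. Theorem 1 makes a finer comparison, because its denominator is the error cost itself.

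Our methods build on the theory of demand for information. Moscarini and Smith (2002) derive the demand for cheap observations from one source. The unregulated, one-group, one-source case of Theorem 1 is in essence their first-order condition. Baker (2022) treats several sources, and Keppo et al. (2008) analyze the Gaussian model without constraints. The goal behind Proposition 2, improving the worst rate without worsening the others, is argued by Mittelstadt et al. (2023).

Theorems 1 and 2 are limits, and they depend on errors falling exponentially with data. They do not cover an irreducible error floor or power-law learning. For example, if the error cost is $As^{-\eta}$ and effort has linear cost, the optimal error cost is proportional to $A^{1/(1+\eta)}$. Learning then absorbs only part of an increase in $A$. Theorem 3 requires no limit, but it relies on Gaussian scores and the ordering (6).

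## Appendix A. Proofs of the Results in Sections 3 and 4

**Preliminaries.** Fix a group. Its attainable pairs form a compact convex set. The set contains the segment $x+y=1$, is symmetric under $(x,y)\mapsto(1-x,1-y)$, and grows with $s$. By convexity, if $(x,y)$ is attainable, so is every $(x',y')\ge(x,y)$ with $x'+y'\le1$.

For $A,B>0$, the minimum of $Ax+By$ over this set is

$$R(A,B;s)=\mathbb E_{\rm bad}\min\{Ae^\Lambda,B\}>0.$$

Since $\int_0^\infty\min\{t,1\}\,t^{-\zeta-1}dt=1/(\zeta(1-\zeta))$, Mellin inversion and Fubini's theorem give, for any $\lambda\in(0,1)$,

$$R(A,B;s)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{A^\zeta B^{1-\zeta}}{\zeta(1-\zeta)}\,e^{-\Psi_g(\zeta,s)}\,d\xi,\qquad\zeta=\lambda+i\xi.\tag{7}$$

In particular, $R$ is continuous in $s$. The attainable set is cut out of $[0,1]^2$ by the inequalities $Ax+By\ge R$ and their reflections. Hence the feasible set of (1) is closed. It is nonempty by the first step in the proof of Lemma 2, and the objective tends to infinity with $s$. So (1) has a solution.

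**Proof of Lemma 1:** Put $\lambda_n=\lambda_g(s_n)\to\lambda$ and $\sigma_n=\sigma_g(s_n)$, so that $\sigma_n^2/T_n\to\sigma_g^2(\bar s)>0$. Apply (7) on the line $\operatorname{Re}\zeta=\lambda_n$, and write

$$e^{-\Psi_g(\lambda_n+i\xi,s_n)}=e^{-I_g(s_n)}\chi_n(\xi).$$

Here $\chi_n$ is the characteristic function of $\Lambda$ under the law tilted by $e^{\lambda_n\Lambda}$. Remove the factor $e^{-I_g(s_n)}$ from (7), and split the integral into three ranges.

*Small $\xi$.* The first derivative of $\Psi_g$ vanishes at $\lambda_n$. Thus $\chi_n(\xi)=\exp(-\sigma_n^2\xi^2/2+O(T_n|\xi|^3))$ uniformly for $|\xi|\le1$. Choose $h>0$ such that $|\chi_n(\xi)|\le e^{-\sigma_n^2\xi^2/4}$ for $|\xi|\le2h$ and large $n$. After rescaling $\xi$ by $\sigma_n$, dominated convergence shows that the range $|\xi|\le h$ contributes

$$(1+o(1))\frac{A^\lambda B^{1-\lambda}}{\lambda(1-\lambda)\sigma_n\sqrt{2\pi}}.$$

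*Intermediate $\xi$.* For records with log-likelihood ratio $l$,

$$\operatorname{Re}\psi_{gj}(\lambda+i\xi)-\psi_{gj}(\lambda)=\int e^{\lambda l}(1-\cos\xi l)\,dQ_{gj}.$$

For a Gaussian source this difference is $\delta_{gj}^2\xi^2/2$. It is always nonnegative. It is positive when the source is informative and $\xi\ne0$, by the non-lattice assumption. Some informative source has $\bar s_j>0$. By compactness, for each fixed $N$, $|\chi_n|$ is therefore exponentially small in $T_n$ on $h\le|\xi|\le N$.

*Large $\xi$.* The function $|\chi_n|$ is the characteristic function of a random variable $X$, namely the difference of two independent copies of the tilted $\Lambda$ at effort $s_n/2$. The function $W(\xi)=(1-|\xi|/(2h))_+$ has Fourier transform $\widehat W\ge0$. Uniformly in $v$,

$$\int_{v-h}^{v+h}|\chi_n|\le2\int W(\xi-v)|\chi_n(\xi)|\,d\xi=2\,\mathbb E[e^{ivX}\widehat W(X)]\le2\,\mathbb E\widehat W(X)=2\int W|\chi_n|=O(1/\sigma_n).$$

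Since $|\zeta(1-\zeta)|\ge\xi^2$, the range $|\xi|>N$ contributes $O(1/(N\sigma_n))$.

Letting $n\to\infty$ and then $N\to\infty$, we obtain

$$\frac{R(A,B;s_n)}{\varepsilon_g(s_n)}\to G(A,B):=\Big(\frac A\lambda\Big)^\lambda\Big(\frac B{1-\lambda}\Big)^{1-\lambda}.$$

For (a), $Ax_n+By_n\ge R(A,B;s_n)$ gives $\limsup\varepsilon_g(s_n)/r_n\le(Ax+By)/G(A,B)$. The infimum of the right side over $A,B>0$ is $x^\lambda y^{1-\lambda}$.

For (c), a minimizing pair is a supergradient of the concave function $R(\cdot,\cdot\,;s_n)$. When concave functions converge pointwise on an open convex set to a differentiable function, their supergradients converge to its gradient (Rockafellar 1970, Theorem 24.5). The limit is therefore $\nabla G=(\lambda G/A,\ (1-\lambda)G/B)$, which lies on the stated curve.

For (b), the hypothesis forces $x,y>0$. Take $A=\lambda/x$ and $B=(1-\lambda)/y$. Then $\nabla G=(x,y)/(x^\lambda y^{1-\lambda})$. For large $n$ the minimizing pair is therefore below $(x_n,y_n)$ in both coordinates, and $x_n+y_n\le1$. Hence $(x_n,y_n)$ is attainable. ■

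**Proof of Lemma 2:** Let $s^*$ solve (3) at $\mathbf 1$, let $z\in K$ be strictly positive, and fix $\delta>0$. At effort $(1+\delta)Ts^*$ we have $\varepsilon_g/k\to0$ for every $g$. By (F2) and Lemma 1(b), some vector $k(z+o(1))\in F$ is attainable there. Since $\delta$ is arbitrary, the value of (1) is at most $(V+o(1))kT$. Consequently $z^F=O(kT)$ and $\limsup c\cdot s^F/T\le V$.

Let $\bar s$ be a limit point of $s^F/T$. The vector $z^F$ remains attainable at $s^F+\delta T\mathbf 1$. Along the relevant subsequence, Lemma 1(a) with $r=kT^2$ gives $\varepsilon_g(s^F+\delta T\mathbf 1)=o(kT^2)$. By (2), $I_g(\bar s+\delta\mathbf 1)\ge1$. Letting $\delta\to0$ shows that $\bar s$ is feasible for (3). Its cost is at most $V$, so it is a solution. ■

**Proof of Theorem 1:** Put $H=L+f$ and $r=H(z^F)>0$. By Lemma 2, $r\to0$. Since $H\ge L$, the vector $z^F/r$ is bounded. Any sequence $k\to0$ has a subsequence along which $s^F/T\to\bar s$ and $z^F/r\to\bar z$. Here $\bar s$ solves (3), $\bar z\in K$, and $H(\bar z)=1$. It suffices to show that $r/k\to V$ along this subsequence.

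Some group has $I_g(\bar s)=1$, since otherwise $\bar s$ could be scaled down. Lemma 1(a), applied to that group, gives

$$r\ge e^{-(1+o(1))T}.\tag{8}$$

Fix a real $h\ne0$ and $\delta>0$. By (F2) and continuity, there is $\hat z\in K$ that exceeds $\bar z$ in every coordinate and has $H(\hat z)\le1+\delta$. To obtain it, take a strictly positive vector of $K$ close to $\bar z$ and scale it up slightly.

Consider the effort $s'=s^F+h\bar s$, which is nonnegative for small $k$. Because $\Psi_g$ is linear in effort,

$$h\Psi_g(\lambda_g(s^F),\bar s)\le I_g(s')-I_g(s^F)\le h\Psi_g(\lambda_g(s'),\bar s).$$

Both bounds tend to $hI_g(\bar s)$. The ratio of the denominators in (2) tends to one, so $\varepsilon_g(s')/\varepsilon_g(s^F)\to e^{-hI_g(\bar s)}$.

If $I_g(\bar s)=1$, Lemma 1(a) now gives, with $\lambda=\lambda_g(\bar s)$,

$$\limsup\varepsilon_g(s')/r\le e^{-h}\bar x_g^\lambda\bar y_g^{1-\lambda}<e^{-h}\hat x_g^\lambda\hat y_g^{1-\lambda}.$$

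If $I_g(\bar s)>1$, then $\varepsilon_g(s')/r\to0$ by (8). By (F2) and Lemma 1(b), there is therefore $z'\in F$, attainable at $s'$, with $z'/r\to e^{-h}\hat z$.

The firm weakly prefers $(s^F,z^F)$ to $(s',z')$, and $c\cdot\bar s=V$. Hence

$$\frac rk\Big(1-e^{-h}(1+\delta)-o(1)\Big)\le hV.$$

For $h>0$, letting $k\to0$ and then $\delta\to0$ gives $\limsup r/k\le hV/(1-e^{-h})$. For $h<0$ the bracket is negative, and we get $\liminf r/k\ge hV/(1-e^{-h})$. Both bounds tend to $V$ as $h\to0$. ■

**Proof of Lemma 3:** Let $\widetilde V(c,e)$ be the value of (3) when all efficiencies equal one. Then $V(e)=\widetilde V(c,(e_g/\gamma_g)_g)$. On the open positive orthant, $\widetilde V$ is positive, nondecreasing, and homogeneous of degree one in each of $c$ and $e$. Its logarithm is therefore Lipschitz in the logarithms of its arguments. By Rademacher's theorem, $\widetilde V$ is differentiable at $(c,(1/\gamma_g)_g)$ for almost every $(c,\gamma)$.

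At such a point $V(\cdot)$ is differentiable at $\mathbf 1$. Every solution of (3) is a supergradient of the concave function $c\mapsto\widetilde V$, so the solution is unique. ■

**Proof of Theorem 2:** Let $s^*$ be the solution of (3), $\lambda_g=\lambda_g(s^*)$, and $\mu=\nabla V(\mathbf 1)\ge0$. Euler's identity gives $\sum_g\mu_g=V$. Let $b$ be the vector with entries $\mu_g\lambda_g$ and $\mu_g(1-\lambda_g)$ in the positions of $x_g$ and $y_g$. Allowing a fine, define

$$\Gamma(z)=L(z)+f(z)-\sum_{i:\,b_i>0}b_i\log z_i.\tag{9}$$

This function is continuous on the orthant, with values in $(-\infty,\infty]$. Let $\Pi^F$ be the value of (1) divided by $k$, and put $T'=T-\frac12\log T$. We begin with the following claim.

*Claim. Every limit point of $z^F/k$ minimizes $\Gamma$ on $K$, and $\Pi^F-VT'\to C_0+\min_K\Gamma$. The constant $C_0$ does not depend on $F$ or $f$.*

By (2), there are constants $\kappa_g>0$ such that

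$$\varepsilon_g(s)/k=(1+o(1))\,\kappa_ge^{T'-I_g(s)}\qquad\text{whenever }s/T\to s^*.\tag{10}$$

By homogeneity and differentiability, for each fixed $\eta\in\mathbb R^m$,

$$V(T'\mathbf 1+\eta)=VT'+\mu\cdot\eta+o(1).\tag{11}$$

Define $\eta_g(z)=\log\kappa_g-\lambda_g\log x_g-(1-\lambda_g)\log y_g$ and $C_0=\sum_g\mu_g\log\kappa_g$. With the convention $0\cdot\infty=0$, we have $L(z)+f(z)+\mu\cdot\eta(z)=C_0+\Gamma(z)$.

*Lower bound.* By Lemma 2, $s^F/T\to s^*$. By Theorem 1, $z^F/k$ is bounded. Take a subsequence with $z^F/k\to\bar z\in K$, and any real numbers $\eta_g<\eta_g(\bar z)$. Lemma 1(a) and (10) give $I_g(s^F)\ge T'+\eta_g$ for small $k$. By (11), $c\cdot s^F\ge VT'+\mu\cdot\eta+o(1)$. Letting $\eta\uparrow\eta(\bar z)$, we obtain along the subsequence

$$\liminf(\Pi^F-VT')\ge C_0+\Gamma(\bar z).$$

*Upper bound.* Take a strictly positive $z\in K$ and $\delta>0$. Let $s'$ solve (3) for $e=(T'+\delta)\mathbf 1+\eta(z)$. Then $s'/T$ is bounded, and each of its limit points is feasible at $\mathbf 1$ and costs $V$. Thus $s'/T\to s^*$. By (10),

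$$\limsup\varepsilon_g(s')/k\le e^{-\delta}x_g^{\lambda_g}y_g^{1-\lambda_g}.$$

By (F2) and Lemma 1(b), some vector $k(z+o(1))\in F$ is attainable at $s'$. Hence (11) gives $\limsup(\Pi^F-VT')\le C_0+\Gamma(z)+\delta V$. Letting $\delta\to0$ and using the density in (F2), we get $\limsup(\Pi^F-VT')\le C_0+\inf_K\Gamma$. The two bounds prove the claim.

Now let $f=0$. Under ET, $K$ is the whole orthant, and the unique minimizer of $\Gamma$ is $z_i^0=b_i/a_i$. So $z^{ET}/k\to z^0$ and $q^0=b/V$. For every $z$ with $L(z)=V$,

$$\Gamma(z)-\Gamma(z^0)=V\,\mathrm{KL}(q^0\|q(z)).\tag{12}$$

By Theorem 1 and the claim, every limit point of $z^F/k$ satisfies $L=V$ and minimizes $\Gamma$ on $K$. Every element of $\mathcal Q_F$ is $q(z)$ for some $z\in K$ with $L(z)=V$. Thus (12) proves (i), and it shows that $\Pi^F-\Pi^{ET}\to V\Delta_F$. Since $L(z^F)/k$ and $L(z^{ET})/k$ both tend to $V$, we also have $c\cdot(s^F-s^{ET})\to V\Delta_F$. This proves (ii). ■

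**Proof of Proposition 1:** It suffices to consider subsequences along which $L(z)/k$ is bounded and $z/k\to\bar z\in K$. If $\mu_g>0$, Lemma 1(c) and $z^{ET}/k\to z^0$ give $\varepsilon_g(s^{ET})/k\to(x_g^0)^{\lambda_g}(y_g^0)^{1-\lambda_g}$. By Lemma 1(a), this limit is at most $\bar x_g^{\lambda_g}\bar y_g^{1-\lambda_g}$. Take logarithms and sum with weights $\mu_g/V$ to obtain

$$0\le\sum_{i:\,q_i^0>0}q_i^0\log\frac{\bar z_i}{z_i^0}=\log\frac{L(\bar z)}V-\mathrm{KL}(q^0\|q(\bar z)).$$

Hence $L(\bar z)\ge Ve^{\Delta_F}$. ■

**Proof of Corollary 1:** We have $b_i=a_iz_i^0$. On each of the listed cones, $\Gamma$ splits, up to a constant, into terms $At-B\log t$ in separate variables. Each term has the unique minimizer $t=B/A$.

For a common false rejection rate, $A=\sum_g\alpha_g$ and $B=\sum_g\alpha_gx_g^0$. A common false acceptance rate is treated in the same way. For predictive parity, put $\beta_gy_g=t\alpha_g$, so that $A=\sum_g\alpha_g$ and $B=\sum_g\beta_gy_g^0$. Unconstrained coordinates keep their values in $z^0$. The spending formula follows from (12).

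For (5), note that $V(e)=c\,e_p/I_p(1)$ near $\mathbf 1$. Hence $\mu_r=0$, and the protected group's shares in $q^0$ are $\lambda$ and $1-\lambda$. ■

## Appendix B. Proofs of the Results in Sections 5 and 6

**Proof of Theorem 3(i):** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\ell_g=\log(\beta_g/\alpha_g)$, so that $\ell_p\ge\ell_g\ge0$. At zero effort, protected coverage is zero under either rule. The EO optimum therefore has $s>0$, and we need only consider ET optima with positive effort.

*Step 1: optimality conditions.* Under EO with coverage $\Phi(u)$, the smallest error cost is $\sum_g[\alpha_g\Phi(-u)+\beta_g\Phi(u-d_g)]$. Put

$$E_g=\exp(\ell_g+ud_g-d_g^2/2).$$

The derivative of the error cost in $u$ is $\varphi(u)\sum_g\alpha_g(E_g-1)$. It changes sign once, from negative to positive, so the optimal $u$ is finite. By hypothesis $u\ge0$. The first-order conditions are

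$$\sum_g\alpha_g(E_g-1)=0,\qquad\tau'(s)=\frac{\varphi(u)}{2s}\sum_g\alpha_gE_gd_g.\tag{13}$$

Keep $s,u,d_g,E_g$ at these values. Under ET at effort $\rho^2s$, the coverage of group $g$ is $\Phi(U_g(\rho))$, where

$$U_g(\rho)=\frac{\rho d_g}2-\frac{\ell_g}{\rho d_g}.$$

Each $U_g$ is strictly increasing and unbounded above. Also $U_g\ge U_p$, strictly for some $g$. Since $\log E_g=d_g(u-U_g(1))$, the first equation in (13) forces $U_p(1)<u$. So there is a unique $\rho_0>1$ with $U_p(\rho_0)=u$.

Suppose, for a contradiction, that an ET optimum has $\rho\ge\rho_0$. Its first-order condition is

$$\tau'(\rho^2s)=\frac1{2\rho s}\sum_g\alpha_gd_g\varphi(U_g(\rho)).$$

Set $\theta=1/\rho_0$, $D_g=\rho_0d_g$, $D=D_p$, and $h_g=\varphi(U_g(\rho_0))/\varphi(u)\le1$. Since $\tau'$ is nondecreasing and $U_g(\rho)\ge U_g(\rho_0)\ge u\ge0$, comparison with (13) gives

$$\sum_g\alpha_gE_gD_g\le\theta\sum_g\alpha_gD_gh_g.\tag{14}$$

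Let $B=\theta(D+1/D)$. We will show that, for every $g$,

$$\theta D_gh_g<E_gD_g+(1-E_g)B.\tag{15}$$

When (15) is summed with weights $\alpha_g$, the terms in $B$ cancel by (13). The result contradicts (14).

*Step 2: proof of (15) when $E_g\le1$.* The right side is an average of $D_g$ and $B$, with positive weight on $D_g$. Since $\theta D_gh_g<D_g$, it suffices to prove $D_gh_g\le D+1/D$.

Put $\nu=D_g/D\ge1$. From $u=D/2-\ell_p/D\ge0$ we get $\ell_p\le D^2/2$. Also $U_g(\rho_0)\ge\nu D/2-\ell_p/(\nu D)\ge0$. Therefore

$$U_g(\rho_0)^2-u^2\ge(\nu^2-1)\Big(\frac{D^2}4-\frac{\ell_p^2}{\nu^2D^2}\Big)\ge\frac{D^2}4\Big(\nu-\frac1\nu\Big)^2.$$

Now $h_g^{-2}=\exp(U_g(\rho_0)^2-u^2)$. Using $e^w\ge1+w$ and writing $t=1-\nu^{-2}\in[0,1)$, we obtain

$$(\nu h_g)^{-2}\ge1-t+D^2t^2/4.$$

If $D^2\ge2$, the right side is at least $1-D^{-2}$. This is at least $(1+D^{-2})^{-2}$, because $(1-w)(1+w)^2\ge1$ for $0\le w\le1/2$.

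If $D^2<2$, the right side is decreasing on $[0,1]$, so it is at least $D^2/4$. This too is at least $(1+D^{-2})^{-2}$, because $(1+D^2)^2\ge4D^2$.

In both cases $\nu h_g\le1+D^{-2}$, as required.

*Step 3: proof of (15) when $E_g>1$.* Since $\ell_g\le\ell_p=D^2/2-uD$ and $d_g=\theta D_g$,

$$0<\log E_g\le(D-\theta D_g)\Big(\frac{D+\theta D_g}2-u\Big).$$

The second factor is positive because $u\le D/2$. Hence $\theta D_g<D$. The first factor is at most $(1-\theta)D$, and the second is at most $D\le D_g$. Thus $\log E_g\le(1-\theta)DD_g$.

The inequality $1/(e^w-1)\ge1/w-1/2$ for $w>0$ now gives

$$D_g+\frac{(1-\theta)D_g}{E_g-1}\ge\frac{1+\theta}2D_g+\frac1D>B.$$

It follows that

$$E_gD_g+(1-E_g)B=D_g-(E_g-1)(B-D_g)>\theta D_g\ge\theta D_gh_g.\qquad■$$

**Proof of Theorem 3(ii):** Let $v=\Phi^{-1}(t)<0$. For large $N$ take

$$\alpha_p=\alpha_r=1,\qquad\beta_p=\beta_r=e^{N^2/2},\qquad\gamma_p=1,\qquad\gamma_r=(1-v/N)^2.$$

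Write $s=N^2+2N\xi$, and let $\tau(s)=(\xi-v+\varphi(v))_+^2$. This cost is nondecreasing, convex and differentiable. Under either rule, optimized revenue is strictly increasing in $s$ and lies in $[0,2]$. So every optimal $\xi$ lies in the interval $\mathcal J=[v-\varphi(v),\ v-\varphi(v)+2]$.

Uniformly on $\mathcal J$, as $N\to\infty$, we have $d_p=N+\xi+o(1)$ and $d_r=N+\xi-v+o(1)$. Under ET, coverage is $\Phi(U_g)$ with $U_g=(d_g^2-N^2)/(2d_g)$. Hence $U_p\to\xi$ and $U_r\to\xi-v$. Under EO, $E_p+E_r=2$ and $E_p\ge1$. Hence $0\le u-U_p\le(\log2)/d_p$, and $u\to\xi$.

By the Gaussian tail bound, the cost of false acceptances in group $g$ is at most $\varphi(U_g)/(d_g-U_g)$ under ET and $E_g\varphi(u)/(d_g-u)$ under EO. Both tend to zero. Profits therefore converge uniformly on $\mathcal J$ to

$$\Phi(\xi)+\Phi(\xi-v)-(\xi-v+\varphi(v))^2\quad\text{under ET},$$

$$2\Phi(\xi)-(\xi-v+\varphi(v))^2\quad\text{under EO}.$$

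Both limits are strictly concave, since $|\Phi''|<1$. At $\xi=v$, the EO limit has derivative zero, and the ET limit has derivative $\varphi(0)-\varphi(v)>0$. So the EO optima converge to $v$, and the ET optima converge to some $v'>v$. Coverage under EO tends to $t$. Under ET the two coverage rates tend to $\Phi(v')>t$ and $\Phi(v'-v)>t$. ■

**Proof of Proposition 2:** By the claim in the proof of Theorem 2, it suffices to minimize (9) over the orthant. This gives $y_g=y_g^0$. Introduce an upper bound $t$ on the $x_g$, at cost $\omega t$. For a given $t$, the unique minimizer of $\alpha_g(x_g-x_g^0\log x_g)$ on $[0,t]$ is $\min\{x_g^0,t\}$.

The resulting objective has derivative $\omega-\sum_g\alpha_g(x_g^0/t-1)_+$ in $t$. This derivative increases strictly from $-\infty$ to $\omega$ on $(0,\max_gx_g^0]$, and it is constant thereafter. Its unique zero is the stated $t$. ■

**Proof of Proposition 3:** Let $\Pi(M)$ be the minimum of $ML(z)+c\cdot s$ under the restriction. It is concave, and $L(z_{1/M})$ is a supergradient at $M$. Substituting $M=1/\kappa$ shows that the integral equals $\Pi(1/k)-\Pi(1)$. A restriction can only raise the minimum, and by Lemma 2 the unrestricted minimum at $M=1/k$ is at least $(V-o(1))T$. Dividing by $T$ completes the proof. ■

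**Proof of Proposition 4:** Write $I_g$ for $I_g(1)$ and $\lambda_g$ for $\lambda_g(1)$. If the common acceptance rate is $\rho$, then

$$L\ge n_p\beta(\rho-\pi_p)+n_r\alpha(\pi_r-\rho)_+\ge n_p\beta(\pi_r-\pi_p)=:L_\infty.$$

By Chernoff's bound, accepting when $\Lambda\ge-w$ gives $x_g\le e^{-(1-\lambda_g)w-I_gs}$ and $y_g\le e^{\lambda_gw-I_gs}$. Use $w=0$ for the regular group and $w=I_ps$ for the protected group. Put

$$I'=\min\{I_r,\ (2-\lambda_p)I_p\}>I_p.$$

Then $x_p,x_r,y_r\le e^{-I's}$, and $y_p\to0$. For large $s$ the protected acceptance rate is below the regular one. Accept further protected candidates at random until the two rates agree. This does not raise $x_p$.

The common rate is $\pi_r+O(e^{-I's})$, so the mass of bad protected candidates accepted is $n_p(\pi_r-\pi_p)+O(e^{-I's})$. Hence $L\le L_\infty+O(e^{-I's})$. Comparing the optimum with this plan at $s=T/I'$ gives $s^{DP}\le T/I'+O(1)$. By Lemma 2, $s^{ET}=(1+o(1))T/I_p$. Therefore $\limsup s^{DP}/s^{ET}\le I_p/I'<1$. ■
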